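# Going Wide in Diagnostic Modeling: Identifiable DeepDINA Models with Far Fewer Items than Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

DeepDINA is a cognitive diagnostic model with several layers of binary latent attributes, linked by $\mathbf Q$-matrices. Gu (2024) stated that it is strictly identifiable exactly when every $\mathbf Q$-matrix satisfies the completeness, repetition and distinctness conditions of the one-layer DINA model. This would force the layers to shrink with depth. We show that these conditions are not necessary and prove a strictly weaker sufficient condition. It holds at any depth and at every interior parameter value, with known layer widths and unknown $\mathbf Q$-matrices. The new condition treats two consecutive $\mathbf Q$-matrices together. It requires enough "marker" attributes, each with one parent and two exclusive items. The other attributes need only distinct nonzero columns in a submatrix whose rows are repeated logarithmically often. As a result, there are strictly identifiable designs in which $K$ attributes, governed by a fixed number $L$ of higher-order attributes, are measured by $K^{o(1)}$ items. With known $\mathbf Q$-matrices, the shortest such test has $\log_2K+O(L)$ items.

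**Keywords**: Cognitive diagnostic model; DeepCDM; DINA model; Identifiability; Overcomplete latent layer; $\mathbf Q$-matrix.

## 1 Introduction

Cognitive diagnostic models explain item responses by binary latent skills, called attributes. In the DINA model (Junker and Sijtsma, 2001), the success probability on an item depends on whether the subject has all the attributes it requires. Gu (2024) stacked such models to obtain diagnoses at several resolutions. Theorem 1 of that paper states that the resulting DeepDINA model is strictly identifiable if and only if each layer satisfies the three conditions of Gu and Xu (2021), the C-R-D conditions. Under them, $K$ attributes need at least $K+\log_2K$ items.

Later work on deep discrete models keeps a shrinking architecture (Lee and Gu, 2025a; Liu and Gu, 2025; Feldman and Gu, 2026). For one latent layer, Lee and Gu (2025b) replace single-attribute items by two triangular blocks, which take $2K$ items. Gu (2023) uses dependence among attributes to relax the repetition condition generically. Lin and Xu (2026) identify the DINA $\mathbf Q$-matrix without single-attribute items, but the attribute distribution is then determined only up to groups of indistinguishable profiles. No argument that recovers an unrestricted attribute distribution from binary items can use fewer items than attributes, because there would be too many parameters.

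For *independent* latent causes, the noisy-OR literature goes further. Kearns and Mansour (1998) assume bounded fan-in, a common prior and restricted weights. Halpern and Sontag (2013) assume a known graph. Nguyen and Zheng (2010) allow exponentially many sources in noiseless OR mixtures. In an exploratory DeepDINA model, the attributes are dependent, and the graph and all noise levels are unknown.

This paper asks whether the layers really must shrink, and how short an identifiable test can be. Throughout, the widths are known and the parameters lie in the interior of their range.

First, we extend the sufficiency part of Gu's theorem, using the same notion of identifiability. Any two consecutive $\mathbf Q$-matrices may satisfy a new joint condition in place of C-R-D. This condition allows many more attributes than items, so the necessity part of Gu's theorem is false.

Second, we give a valid necessary condition for the layers below the top. It is also sufficient for two-layer designs made of enough markers and enough parallel forms of a test on the remaining attributes.

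Third, we bound the length of the shortest identifiable test with $K$ attributes and $L$ higher-order attributes. For fixed $L$ it is $K^{o(1)}$ with unknown $\mathbf Q$-matrices. With known $\mathbf Q$-matrices it is $\log_2K+O(L)$.

Section 2 reviews the model, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplement.

## 2 The DeepDINA Model

### 2.1 Model and Identifiability Notions

Let $\mathbf A^{(0)}=\mathbf R\in\{0,1\}^J$ be observed, and let $\mathbf A^{(d)}\in\{0,1\}^{K_d}$, $d=1,\dots,D$, be latent. Put $K_0=J$. A *design* is a list of binary matrices $\mathbf Q^{(d)}$ of size $K_{d-1}\times K_d$ without zero rows. The top layer has an arbitrary strictly positive distribution, and the layers form a Markov chain from the top down. Given $\mathbf A^{(d)}$, the coordinates of $\mathbf A^{(d-1)}$ are independent, with

$$
\mathbb P\big(A^{(d-1)}_j=1\mid \mathbf A^{(d)}=\boldsymbol\alpha\big)=g^{(d)}_j+\big(1-s^{(d)}_j-g^{(d)}_j\big)\,\mathbb 1\big(\boldsymbol\alpha\succeq \boldsymbol q^{(d)}_j\big). \tag{1}
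$$

We assume $0<g^{(d)}_j<1-s^{(d)}_j<1$, so every layer has a strictly positive distribution. The ones in the row $\boldsymbol q_j^{(d)}$ mark the *parents* of variable $j$. A variable with only one parent is an *exclusive child* of that parent.

**Definition 1** (Strict Identifiability). *A design is strictly identifiable if, at every parameter value, each DeepDINA model with the same widths and the same law of $\mathbf R$ is obtained from the true model by permuting variables within latent layers. It is confirmatorily identifiable if, with the design fixed, the law of $\mathbf R$ determines the parameters.*

In the first notion, the competing model may have any design. It need not satisfy any condition that we place on the true design.

### 2.2 Existing Conditions

A $\mathbf Q$-matrix satisfies the C-R-D conditions if:

- **(C)** it contains an identity submatrix covering all its columns;
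- **(R)** each column has at least three ones;
- **(D)** its columns are distinct after that identity submatrix is removed.

Gu and Xu (2021, Theorem 1) proved that for $D=1$ these conditions are equivalent to strict identifiability.

Applying this result from the bottom up gives the sufficiency part of Theorem 1 in Gu (2024). The necessity argument there uses two indistinguishable one-layer models. Their attribute distributions, however, need not be ones that the deeper layers can generate. That argument therefore applies only to $\mathbf Q^{(D)}$.

## 3 Identifiability Theory of Wide DeepDINA Models

### 3.1 Strict Identifiability with Unknown Q-matrices

Consider a pair $(\mathbf Q^{(d)},\mathbf Q^{(d+1)})$. We call its three layers *items*, *attributes* and *domains*, and write $K=K_d$ and $L=K_{d+1}$. Lemma 3 constructs an integer $n(K,L)\ge3$ such that

$$
n(K,L)\le\lfloor3\sqrt K\rfloor+1,\qquad n(K,L)=K^{o(1)}\ \text{ as }K\to\infty\text{ with }L\text{ fixed}. \tag{2}
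$$

The pair satisfies the **M-P conditions** if the following hold for some $n\ge n(K,L)$.

- **(M) Markers.** Each domain has $3n$ designated exclusive children, called markers. Each marker has at least two exclusive children.
- **(P) Parallel forms.** There is a matrix $\mathbf Q_0$ with distinct nonzero columns, one for each non-marker attribute. The matrix $\mathbf Q^{(d)}$ contains $r=\lceil\log_2K\rceil+3$ copies of $\mathbf Q_0$, with zeros in the marker columns.

Equivalently, after permuting rows and columns,

$$
\mathbf Q^{(d)}=\begin{pmatrix}\mathbf I_{3nL}&\mathbf 0\\ \mathbf I_{3nL}&\mathbf 0\\ \mathbf 0&\mathbf 1_r\otimes\mathbf Q_0\\ \mathbf Q_1^*&\mathbf Q_2^*\end{pmatrix},\qquad
\mathbf Q^{(d+1)}=\begin{pmatrix}\mathbf 1_{3n}\otimes\mathbf I_L\\ \mathbf Q^{**}\end{pmatrix}. \tag{3}
$$

Here $\mathbf 1_r\otimes\mathbf Q_0$ stacks $r$ copies of $\mathbf Q_0$. The starred blocks are arbitrary and may be empty.

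**Theorem 1** (DeepDINA). *Suppose the list $\mathbf Q^{(1)},\dots,\mathbf Q^{(D)}$ can be cut into consecutive blocks, each of which is one matrix satisfying the C-R-D conditions or a pair satisfying the M-P conditions. Then the design is strictly identifiable.*

When every block is a single matrix, this is the sufficiency statement of Gu (2024). In an M-P pair, the lower matrix may violate both (C) and (R), and $\mathbf Q_0$ needs only about $\log_2K$ rows. Complementing every variable gives the same theorem for DeepDINO.

**Example 1.** Take $D=2$, $K=1000$, $L=1$ and $n=95$. The 285 markers use 570 items. Let the columns of $\mathbf Q_0$ be the ten-digit binary expansions of $1,\dots,715$. With $r=13$, the design has $J=700$ items, and it is strictly identifiable. The C-R-D conditions would require more than 1000 items.

### 3.2 Necessary Conditions

**Theorem 2.** *Suppose that, for some $d<D$, the matrix $\mathbf Q^{(d)}$ has two equal columns or a column with fewer than two ones. Then every parameter value shares its law of $\mathbf R$ with infinitely many other parameter values of the same design.*

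Theorems 1 and 2 give an exact criterion for tests built from markers and parallel forms.

**Corollary 1.** *Let $D=2$. Let the design have the form (3), with $n\ge n(K,L)$, with the block $(\mathbf Q_1^*\ \ \mathbf Q_2^*)$ empty, and with $\mathbf Q_0$ any binary matrix without zero rows. The design is strictly identifiable if and only if the columns of $\mathbf Q_0$ are distinct and nonzero.*

### 3.3 The Shortest Identifiable Test

Let $J_{\rm exp}(K,L)$ be the least $J$ for which some design with widths $(J,K,L)$ is strictly identifiable. Define $J_{\rm con}(K,L)$ in the same way for confirmatory identifiability.

**Theorem 3.**

*(a) Both $J_{\rm exp}(K,L)$ and $J_{\rm con}(K,L)$ exceed $\log_2K+1$.*

*(b) For fixed $L$, $J_{\rm exp}(K,L)=K^{o(1)}$ as $K\to\infty$.*

*(c) If $K\ge4L+2$, then $J_{\rm con}(K,L)\le\lceil\log_2K\rceil+8L+2$.*

We close this section with the idea of the proof. A competing model with more attributes than items might spend some attributes imitating the true domains, leaving its own domains free for other uses. Lemmas 2–4 show that $K$ attributes are too few for this, so the competitor's domains must match the true ones. Given the domains, the attributes are independent. Lemma 5 then shows that misstating many guessing parameters would cost exponentially many attributes. Finally, Möbius inversion finds one competing attribute for each true attribute, and this uses up all $K$ of them.

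## 4 Discussion

A deeper layer can identify a shallower layer that would not be identifiable on its own. For DeepDINA with a fixed number of domains, this lowers the achievable test length from more than $K$ to $K^{o(1)}$, at every interior parameter value and with no knowledge of the graph.

The results have three limits. The M-P conditions require $K\ge3nL$, and the constants behind the $K^{o(1)}$ bound are very large, so for moderate $K$ the usable bound in (2) is the square-root one. Theorem 1 does not characterize all identifiable designs, and it does not cover two consecutive expansions in width. Finally, we do not know whether $J_{\rm exp}(K,L)$ is polylogarithmic in $K$.

# Supplement

## S.1 Notation and Auxiliary Results

We work with items $R_j$, attributes $A_u$, and a domain vector $Z\in\{0,1\}^L$ with positive law $\pi$. Write $\mathrm{pa}(S)$ for the set of parents of the items in $S$, and $\mathrm{ch}(u)$ for the set of children of $u$. Put

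$$
c_j=1-s_j,\qquad \delta_j=c_j-g_j,\qquad \theta_u(z)=\mathbb P(A_u=1\mid Z=z)\in(0,1).
$$

The symbols $\delta_S$ and $\theta_V$ denote products over the sets $S$ and $V$. Bars mark the quantities of a competing model. We abbreviate conditioning on the domain vector by $\mathbb E[\,\cdot\mid z]$.

Given $z$, the attributes are independent. Also, $\mathbb E[R_j-g_j\mid A]=\delta_j\prod_{u\in\mathrm{pa}(j)}A_u$. So for an item set $B$ and a function $\varphi$ of the other items,

$$
\mathbb E\Big[\varphi\prod_{j\in B}(R_j-g_j)\,\Big|\,z\Big]=\delta_B\,\theta_{\mathrm{pa}(B)}(z)\;\mathbb E\big[\varphi\mid z,\ A=1\text{ on }\mathrm{pa}(B)\big]. \tag{S.1}
$$

Shifting moments in this way is the $T$-matrix technique of Xu and Zhang (2016).

Under the conditioning on the right of (S.1), two items with remaining parent sets $V,V'$ have covariance $\delta_j\delta_{j'}(\theta_{V\cup V'}-\theta_V\theta_{V'})$. This is positive if $V\cap V'\ne\varnothing$ and zero otherwise. Items whose remaining parent sets are pairwise disjoint are mutually independent.

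A real function $f$ on the subsets of a finite set $I$ has a unique Möbius expansion $f(U)=\sum_{C\subseteq U}\hat f(C)$. Its *degree* is the largest $|C|$ with $\hat f(C)\ne0$; constants have degree zero. Its *leading part* is the vector of coefficients of that order. Functions with nonnegative coefficients are closed under sums and products.

Given disjoint item sets $(B_i)_{i\in I}$, the *trace* of an attribute $u$ is $\mathrm{tr}(u)=\{i:\mathrm{ch}(u)\cap B_i\neq\varnothing\}$. In the moment below, the factor $\theta_u$ is absent exactly when $\mathrm{tr}(u)\subseteq U$. Hence

$$
f(U)=\log\mathbb E\Big[\prod_{i\in I\setminus U}\prod_{j\in B_i}(R_j-g_j)\,\Big|\,z\Big]
\quad\text{satisfies}\quad
\hat f(C)=-\sum_{u:\,\mathrm{tr}(u)=C}\log\theta_u(z)\ \ \text{for }|C|\ge2. \tag{S.2}
$$

These coefficients are nonnegative, and they are positive exactly at traces. Such product formulas are standard for independent causes (Nguyen and Zheng, 2010; Halpern and Sontag, 2013).

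Call items *parallel* if they are independent given a binary variable $\xi$, with success probabilities $g_j$ at $\xi=0$ and $c_j>g_j$ at $\xi=1$. The first lemma is a familiar consequence of latent dependence (compare Gu, 2023).

**Lemma 1.** *Suppose two items are parallel given each $z$, with item parameters not depending on $z$, and $\mu(z)=\mathbb P(\xi=1\mid z)$ is not constant. Then their conditional laws determine the item parameters and $\mu$.*

*Proof.* The conditional means are $e_j=g_j+\delta_j\mu$ for $j=1,2$, so their variation in $z$ determines $\delta_2/\delta_1$. The conditional covariance is $(\delta_2/\delta_1)(e_1-g_1)(c_1-e_1)$. Thus the monic quadratic $(x-g_1)(x-c_1)$ is known at two distinct points. This determines its roots $g_1<c_1$, and then $\mu$, $g_2$ and $c_2$. □

Call a set function *ascending* if it has degree $k\ge1$ and all its coefficients of order $k$ are positive. Adding a constant or another ascending function preserves this property. The next lemma is a discrete analogue of Borel's theorem on the linear independence of exponentials. Its induction is modeled on the PET scheme of Bergelson (1987).

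**Lemma 2.** *For all $\kappa,m\ge1$ there is $N(\kappa,m)$ with the following property. Let $|I|\ge N(\kappa,m)$, and let $f_1,f_2,\dots$ be at most $m$ set functions on $I$ of degree at most $\kappa$. If $f_1-f_i$ is ascending for every $i\ge2$ and $a_1\ne0$, then $\sum_ia_ie^{f_i}\not\equiv0$.*

*Proof.* Call an identity $\sum_ia_ie^{f_i}\equiv0$ a *relation* with *head* $f_1$ if the degrees are at most $\kappa$, $a_1\neq0$, and each $f_1-f_i$, $i\ge2$, is ascending. A relation has at least two terms. A *pivot* is an exponent $f_p$ maximizing $k=\deg(f_1-f_p)$.

The *weight* of a set function $f$ in a relation is $(w_\kappa,\dots,w_1)$, where $w_t$ counts the distinct leading parts among the differences $f_i-f$ of degree $t$. We order weights lexicographically. Suppose $|I|>\kappa$ and fix $x\in I$. From a relation and a pivot, we construct a relation on $I\setminus\{x\}$ with at most twice as many terms and a pivot of smaller weight.

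*The new relation.* For $U\subseteq I\setminus\{x\}$, put $\Delta h(U)=h(U\cup\{x\})-h(U)$. The coefficient of $\Delta h$ at $C$ is $\hat h(C\cup\{x\})$. So if $h$ is ascending, its restriction to $I\setminus\{x\}$ is ascending, and $\Delta h$ is ascending or a positive constant.

Let $h_i=f_i-f_p$, which has degree at most $k$. Evaluate the relation at $U\cup\{x\}$, multiply by $e^{-\Delta f_p(U)}$, and subtract the relation at $U$. This gives

$$
\sum_{i:\ h_i\text{ nonconstant}}a_i\big(e^{f_i+\Delta h_i}-e^{f_i}\big)\equiv0 .
$$

Take $f_1+\Delta h_1$ as the head. Its differences from the other exponents are

$$
(f_1-f_i)+\Delta h_1\quad\text{and}\quad (f_1-f_i)+\Delta(f_1-f_i)\quad(i\ge2),\qquad\text{and}\qquad\Delta h_1 .
$$

All are ascending, except that $\Delta h_1$ may be a positive constant. In that case, merge the two terms with $i=1$. Their combined coefficient $a_1(1-e^{-\Delta h_1})$ is nonzero. So we have a relation.

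*The weight drops.* Let $w$ and $w'$ be the weights of $f_p$ in the old and new relations. If $h_i$ has degree $t$, then on $I\setminus\{x\}$ the order-$t$ coefficients of both $h_i$ and $h_i+\Delta h_i$ are the restriction of the old leading part. If no such restriction is zero, then $w'\le w$ coordinatewise. Otherwise, take the largest $t$ at which one is zero. Then $w'_t<w_t$ and $w'_{t'}\le w_{t'}$ for $t'>t$, so $w'<w$.

Choose a new exponent $f$ minimizing $t=\deg(f-f_p)$. The new head differs from $f_p$ by a function of degree exactly $k$, and all differences of new exponents have degree at most $k$. So $f$ is a pivot if $t<k$. If $t=k$, every new exponent is a minimizer, and we choose $f$ to be a pivot.

If $t=0$, some leading part restricted to zero, so $f$ has weight $w'<w$. If $t\ge1$, replacing $f_p$ by $f$ leaves the leading parts of degree above $t$ unchanged. It translates those of degree $t$, exactly one of which becomes zero. Hence the weight of $f$ is less than $w'\le w$.

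*Termination.* After $i$ rounds, the entries of the weight are at most $2^im$. The strictly decreasing sequences that obey this bound form a finitely branching tree with no infinite branch. By König's lemma, their length is bounded in terms of $\kappa$ and $m$. A relation on a large enough $I$ would exceed that length. □

## S.2 Matching the Domains

In this section, $H$ is a family of true markers, $n\ge3$ for each domain. We consider a set of items in which each $u\in H$ has exactly two children, both exclusive. The competitor has $K$ attributes, $L$ domains and the same law on these items. Write $l(u)$ for the domain of $u$, and put $Y_S=\prod_{j\in S}(R_j-\bar g_j)$.

For each $u\in H$, there is a nonempty $B_u\subseteq\mathrm{ch}(u)$ such that $\mathbb E[Y_{B_u}\mid z]>0$ for all $z$. To see this, let $e^0_j<e^1_j$ be the true means of a child $j$ given $Z_{l(u)}=0$ and $1$. Then $\bar g_j<\mathbb ER_j<e^1_j$. If some child has $e_j^0>\bar g_j$, take $B_u=\{j\}$. Otherwise take both children. The expectation is then a positive covariance plus a nonnegative product of means.

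Fix a *representative* $j_u\in B_u$. For $W\subseteq H$, put $B=\bigcup_{u\in H\setminus W}B_u$, and say that a competing attribute *survives* if it has no child in $B$. We call $W$ a *window* if it contains three markers of each domain and no surviving attribute has two children in $\{j_u:u\in W\}$.

**Lemma 3.** *There is $n(K,L)$ satisfying (2) such that a window exists whenever $n\ge n(K,L)$.*

*Proof.* First let $n>3\sqrt K$. For each competing attribute with at least two representatives among its children, fix two of them. Choose three markers per domain uniformly at random. A given pair is chosen with probability at most $9/n^2<1/K$. So some choice $W$ contains none of the fixed pairs. Each of these attributes then has a child in $B$, so $W$ is a window.

Next fix $\kappa\ge1$ and let $n>m_1K^{1/(\kappa+1)}$, where $m_1=m_1(\kappa,L)\ge3$ is specified below. Split $H$ into $n$ groups, each with one marker per domain. Let $B_i$ be the union of the sets $B_u$ in group $i$, and take traces with respect to $B_1,\dots,B_n$.

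A random $m_1$-subset of $[n]$ contains a given set of size above $\kappa$ with probability at most $(m_1/n)^{\kappa+1}<1/K$. So some $m_1$-subset $I_1$ contains no competing trace of size above $\kappa$. Computing $\mathbb E\prod_{i\in[n]\setminus U}Y_{B_i}$ in both models gives

$$
\sum_ze^{f_z(U)}=\sum_ze^{\ell_z(U)}\qquad(U\subseteq I_1), \tag{S.3}
$$

where

$$
f_z(U)=\log\Big(\bar\pi_z\,\bar{\mathbb E}\Big[\prod_{i\in[n]\setminus U}Y_{B_i}\,\Big|\,z\Big]\Big),\qquad
\ell_z(U)=\log\pi_z+\sum_{i\in[n]\setminus U}\log\mathbb E[Y_{B_i}\mid z].
$$

By (S.2), each $f_z$ has degree at most $\kappa$ on $I_1$. Each $\ell_z$ has degree at most one.

Color each nonempty $C\subseteq I_1$ with $|C|\le\kappa$ by the signs of the coefficients at $C$ of all pairwise differences of these $2^{L+1}$ functions. By Ramsey's theorem, if $m_1(\kappa,L)$ is large enough, there is $I_2\subseteq I_1$ of size at least $\max\{3L,N(\kappa,2^{L+1})\}$ on which the color depends only on $|C|$.

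On $I_2$, every difference is constant, ascending, or the negative of an ascending function. Sums of ascending functions are ascending, so this totally orders the functions modulo constants.

Suppose $I_2$ contains a competing trace of size at least two. By (S.2), every $f_z-\ell_{z'}$ then has a positive coefficient of order at least two and no negative one. So it is ascending. The maximal functions are therefore all of the form $f_z$, and their terms in (S.3) merge into one term with a positive coefficient. This contradicts Lemma 2.

Thus every competing attribute with a trace of size at least two has a child in some $B_i$ with $i\notin I_2$. Take one marker from each of $3L$ distinct groups in $I_2$, three for each domain. These markers form a window. The lemma follows with

$$
n(K,L)=1+\Big\lfloor\min\Big\{3\sqrt K,\ \inf_{\kappa\ge1}m_1(\kappa,L)K^{1/(\kappa+1)}\Big\}\Big\rfloor. \qquad\square
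$$

As in Allman et al. (2009), we use the theorem of Kruskal (1977). We need the following case. If a three-way array is a sum of $m\ge2$ rank-one terms and its three factor matrices have linearly independent columns, then every decomposition into $m$ rank-one terms consists of the same terms.

**Lemma 4.** *Let $W$ be a window, and let $O$ be the set of items that are not children of $H$. After a permutation of the competitor's domains, the following holds for every $z$. The true law of $R_O$ given $z$ equals its competing law given $z$ and $\bar A=1$ on $\overline{\mathrm{pa}}(B)$.*

*Proof.* For $u\in W$, let $T_u$ be the increasing affine function of $R_{j_u}$ with $\mathbb E[T_u\mid z]=z_{l(u)}$. For $S\subseteq O$ and $X\subseteq W$, compute $\mathbb E[Y_BY_S\prod_{u\in X}T_u]$ in both models. By (S.1) and the window property,

$$
\sum_z\omega^S_z\prod_{u\in X}z_{l(u)}=\sum_z\bar\omega^S_z\prod_{u\in X}t^S_u(z). \tag{S.4}
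$$

Here

$$
\omega_z^S=\pi_z\,\mathbb E[Y_B\mid z]\,\mathbb E[Y_S\mid z],\qquad \bar\omega^S_z=\bar\pi_z\,\bar{\mathbb E}[Y_{B\cup S}\mid z]>0,
$$

and $t_u^S(z)$ is a fixed increasing affine function of the product of $\bar\theta_v(z)$ over $v\in\overline{\mathrm{pa}}(j_u)\setminus\overline{\mathrm{pa}}(B\cup S)$.

*The case $S=\varnothing$.* All $\omega_z^\varnothing$ are positive. Split $W$ into three sets with one marker per domain. The left side of (S.4) is then a three-way array with invertible $2^L\times2^L$ factor matrices. By Kruskal's theorem, there is a bijection $\sigma$ of $\{0,1\}^L$ with $t_u^\varnothing(\sigma(z))=z_{l(u)}$. The entries with $X=\varnothing$ fix the scaling.

So $t_u^\varnothing$ takes two values, each on half of the cube. It is also a strictly increasing function of $\sum_v\beta_v\mathbb 1(z\succeq\bar{\boldsymbol q}_v)$. Here $v$ runs over the surviving parents of $j_u$, $\bar{\boldsymbol q}_v$ marks the domains of $v$, and $\beta_v>0$.

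Suppose two different rows $\bar{\boldsymbol q}_v$ occurred. Evaluating at $\mathbf 0$, at a minimal such row and at $\mathbf 1$ would give three different values. Hence only one row occurs. It has a single one, because it splits the cube in half. Thus $t_u^\varnothing$ is a coordinate function and $\sigma$ permutes coordinates. Relabel the domains so that $\sigma$ is the identity.

*General $S$.* Now $t_u^S$ depends only on $z_{l(u)}$. Write $t_u(0)$ and $t_u(1)$ for its values. Call $u$ *raised* if a surviving parent of $j_u$ has a child in $S$. If $u$ is not raised, the values are $0$ and $1$. If $u$ is raised, a factor less than one has been removed from the product, so $t_u(0)>0$ and $t_u(1)>1$.

We show that no marker is raised. Let $1,2,3$ be the window markers of one domain. By (S.4), there are $\alpha_0,\alpha_1>0$ and $\rho$ such that

$$
\alpha_0\prod_{u\in X}t_u(0)+\alpha_1\prod_{u\in X}t_u(1)=\rho\qquad(\varnothing\ne X\subseteq\{1,2,3\}).
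$$

Suppose one marker, say $1$, is not raised. Then $X=\{1\}$ and $X=\{1,u\}$ give $t_u(1)=1$ for $u=2,3$, so none is raised.

Suppose instead that all three are raised, and put $\gamma_b=\alpha_bt_1(b)>0$. Subtracting equations gives

$$
\sum_{b=0,1}\gamma_b\big(t_u(b)-1\big)=0\quad(u=2,3),\qquad \sum_{b=0,1}\gamma_b\big(t_2(b)-1\big)\big(t_3(b)-1\big)=0 .
$$

The first two equations force $t_2(0)<1$ and $t_3(0)<1$. Both summands of the last equation are then positive, a contradiction.

Hence $t_u^S(z)=z_{l(u)}$, and linear independence in (S.4) gives $\omega_z^S=\bar\omega^S_z$. Dividing by the case $S=\varnothing$ and using (S.1), we obtain

$$
\mathbb E[Y_S\mid z]=\bar{\mathbb E}\big[Y_S\mid z,\ \bar A=1\text{ on }\overline{\mathrm{pa}}(B)\big].
$$

The products $Y_S$ span all functions of $R_O$. □

## S.3 Matching the Guessing Parameters

**Lemma 5.** *Consider at least three parallel items with $\mu=\mathbb P(\xi=1)\in(0,1)$. Suppose their law is also produced by a DINA model with at most $K$ independent attributes and guessing parameters $\bar g_j$, where items without parents are allowed. If $\bar g_j\ne g_j$ for exactly $m\ge1$ items, then $K\ge2^{m-1}-m$.*

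*Proof.* We have $\bar g_j\le\mathbb ER_j<c_j$. Put $\tau_j=(g_j-\bar g_j)/(c_j-\bar g_j)<1$. Then

$$
\mathbb EY_S=G(S)\prod_{j\in S}(c_j-\bar g_j),\qquad\text{where}\quad G(S)=\mu+(1-\mu)\prod_{j\in S}\tau_j .
$$

In the competing model, two items have nonnegative covariance given that the parents of a third item equal one. By (S.1), this says that for distinct $i,i',j$,

$$
0\le G(\{j,i,i'\})\,G(\{j\})-G(\{j,i\})\,G(\{j,i'\})=\mu(1-\mu)\,\tau_j(1-\tau_i)(1-\tau_{i'}).
$$

So $0<\tau_j<1$ on the set $M=\{j:\bar g_j\ne g_j\}$.

For $U\subseteq M$, define

$$
f(U)=\log G(M\setminus U),\qquad p(U)=1-\frac{\mu}{G(M\setminus U)}\in(0,1).
$$

By (S.2), the coefficients $\hat f(C)$ with $|C|\ge2$ are nonnegative. They are positive exactly at the traces on $M$ of competing attributes.

Fix $j\in M$ and work on the subsets of $M\setminus\{j\}$. There,

$$
1+(\tau_j^{-1}-1)\,p(U)=e^{f(U\cup\{j\})-f(U)}=e^{\hat f(\{j\})}\prod_{\varnothing\ne C\subseteq M\setminus\{j\}}\Big(1+\big(e^{\hat f(C\cup\{j\})}-1\big)\mathbb 1(C\subseteq U)\Big).
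$$

The right side has nonnegative coefficients and $p(\varnothing)>0$, so $p$ has nonnegative coefficients. Its singleton coefficients are positive, because $p$ is strictly increasing. Hence $p^{|C|}$ has a positive coefficient at $C$.

Since $f=\log\mu+\sum_{k\ge1}p^k/k$, we get $\hat f(C)>0$ for every nonempty $C\subseteq M\setminus\{j\}$. So each of the $2^{m-1}-m$ such sets of size at least two is the trace of a competing attribute. □

## S.4 Proofs of the Identifiability Results

**Proposition 1.** *A design with $D=2$ that satisfies the M-P conditions is strictly identifiable.*

*Proof.* Fix a competitor with the same widths and the same law. In Steps 1–3 we keep only the items in the first three block rows of (3). Divide them into *cells*. The two items of each marker form a cell, and the copies of $\mathbf Q_0$ together form the *main cell*. In the true model, the cells are independent given $z$.

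Split the markers into three families $H_1,H_2,H_3$, each with $n$ markers per domain. *Run $a$* means applying Lemmas 3 and 4 to $H_a$.

*Step 1: localization.* Call a competing attribute *local* to a cell if it has a child in that cell and in no other. Fix a cell and two families $H_a,H_b$ to which it does not belong.

Suppose $v$ survives run $a$ and has a child in this cell. A shared surviving parent creates positive covariance. So by Lemma 4, $v$ has no child in any other cell outside $H_a$. In particular, it has none in the cells of $H_b$, so it survives run $b$. The same argument in run $b$ excludes children in the cells of $H_a$. Thus $v$ is local.

Consequently, the true conditional law of the cell is that of a DINA model with the competitor's item parameters and only its local attributes, which are independent.

*Step 2: counting.* The two items of a marker have positive conditional covariance. So their cell has a local attribute that is a parent of both.

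Next put $k=\lceil\log_2K\rceil$, so that $r=k+3$. Since $K\ge9$, every $m\ge k+2$ satisfies

$$
2^{m-1}-m\ge2^{k+1}-k-2>K .
$$

By Lemma 5, at least two of the $r$ copies of each row of $\mathbf Q_0$ have $\bar g_j=g_j$. Let $\mathcal J_0$ consist of two such copies of each row.

Apply (S.2) to the single items of $\mathcal J_0$, in the true model and in the local model of Step 1. The function $f$ is the same in both. The true non-marker attributes have distinct traces, each of size at least two. So each of these traces is also the trace of an attribute local to the main cell.

We have now found $K$ distinct competing attributes, so there are no others. Label them by the true attributes. Let $\mathcal J$ consist of $\mathcal J_0$ and the marker items. Every competing attribute is local, and the two models have the same $\mathbf Q$-matrix rows on $\mathcal J$.

*Step 3: the parameters on $\mathcal J$ and the upper layers.* All attributes are local, so the conditioning in run $a$ does not affect the cells outside $H_a$. For a marker $u\notin H_a$, the conditional means of its items depend on $z_{l(u)}$ alone. So $u$ has a single competing parent, and run $a$ relabels that parent as $l(u)$. Any two runs omit a common family, so all three runs use the same relabeling. Hence every cell has the same law given $z$ in both models.

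Lemma 1 now identifies $\theta_u$ and the item parameters of each marker. For the other attributes, (S.2) gives $\bar\theta_u=\theta_u$. The conditional means then give $\bar\delta_j=\delta_j$ on $\mathcal J_0$.

The function $\theta_u$ determines the row of $u$ in $\mathbf Q^{(2)}$ and its two parameters. Finally, take one marker $u_l$ for each domain $l$, with $T_{u_l}$ normalized as in Lemma 4. In both models, $\mathbb E\prod_{l\in X}T_{u_l}=\mathbb E\prod_{l\in X}Z_l$ for all $X\subseteq[L]$. So $\bar\pi=\pi$, and $A$ has the same law in both models.

*Step 4: the remaining items.* Let $j\notin\mathcal J$ be any item of the full test. By (S.1), averaged over $z$, the mean $\mathbb E[R_j\mid A=1\text{ on }\mathrm{pa}(S)]$ is the same in both models for every $S\subseteq\mathcal J$. Taking $S=\mathcal J$ gives $\bar c_j=c_j$. Writing $\mathbb P_S$ for the law of $A$ given $A=1$ on $\mathrm{pa}(S)$, we obtain

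$$
\delta_j\,\mathbb P_S\big(A_v=0\text{ for some }v\in\mathrm{pa}(j)\big)=\bar\delta_j\,\mathbb P_S\big(A_v=0\text{ for some }v\in\overline{\mathrm{pa}}(j)\big). \tag{S.5}
$$

Write $v\le u$ if $\mathrm{ch}(v)\cap\mathcal J\subseteq\mathrm{ch}(u)\cap\mathcal J$. This is a partial order, because these sets are distinct. For $S=\mathcal J\setminus\mathrm{ch}(u)$, the attributes left free by $\mathbb P_S$ are exactly those $v\le u$, and their law is strictly positive.

Take $u$ minimal in $\mathrm{pa}(j)\cup\overline{\mathrm{pa}}(j)$. With this $S$, (S.5) involves only $A_u$. It shows that $u$ lies in both parent sets and that $\bar\delta_j=\delta_j$.

If the two parent sets differed, take $u$ minimal in their symmetric difference. Among the free attributes they would then differ exactly by $u$. One event in (S.5) would have strictly larger probability than the other, a contradiction. So item $j$ has the same row and the same parameters in both models. □

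*Proof of Theorem 1.* We move up one block at a time, in the way Gu and Dunson (2023) and Gu (2024) move up one layer at a time. Suppose the bottom layer of a block has the same law in both models, after relabeling. The top layer of the block has a strictly positive law in each model. Apply Theorem 1 of Gu and Xu (2021) to a single matrix, or Proposition 1 to a pair. This identifies the block's matrices, its parameters and the law of its top layer, up to relabeling. The induction starts at $\mathbf R$. □

*Proof of Theorem 2.* Treat layers $d-1$, $d$ and $d+1$ as items, attributes and domains. By (S.1), the law of the items given $z$ is determined by the $g_j$ and the products $\delta_S\theta_{\mathrm{pa}(S)}(z)$. For $\lambda$ near one, each of the following changes is admissible and preserves these quantities.

- If $u$ has no child, multiply $\theta_u$ by $\lambda$.
- If $j$ is the only child of $u$, multiply $\theta_u$ by $\lambda$ and divide $\delta_j$ by $\lambda$.
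- If $u$ and $v$ have the same children, multiply $\theta_u$ by $\lambda$ and divide $\theta_v$ by $\lambda$. □

*Proof of Theorem 3.* (a) The parametrization is a polynomial map from an open set of dimension $2J+2K+2^L-1$ into a space of dimension $2^J-1$. If the first dimension is larger, the constant rank theorem, applied at a point of maximal rank, gives an infinite fiber. So either kind of identifiability forces $2^J>2K$.

(b) Put $n=n(K,L)$. For large $K$, (2) gives $K>3nL$. Use (3) with no starred items, and let the columns of $\mathbf Q_0$ be the binary expansions of $1,\dots,K-3nL$. Theorem 1 applies, and $J=6nL+O(\log^2K)=K^{o(1)}$.

(c) Use four markers per domain, each with two exclusive items. Among the other attributes, choose one *hub* and call the rest *ordinary*. Add $\lceil\log_2K\rceil$ *code items*, all requiring the hub. Let the ordinary attributes be required by distinct subsets of the code items. Add two more items that require exactly the ordinary attributes. The non-marker rows of $\mathbf Q^{(2)}$ are arbitrary.

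Let the competitor have the same design. Any family $H$ of three markers per domain is then its own window, with $B=\varnothing$. The omitted markers force the permutation in Lemma 4 to be the identity. Varying $H$ shows that each marker's pair of items has the same law given $z$ in both models. The same holds for the set of all non-marker items.

Lemma 1 identifies the parameters of the markers and their items, and those of the last two items. Apply (S.1) with $B$ equal to one of the last two items. This determines the law of the code items given $z$ and given that all ordinary attributes equal one. Under that law the code items are parallel, with the hub as $\xi$. So Lemma 1 identifies their parameters.

The non-marker attributes have distinct child sets of size at least two, so (S.2) identifies each $\theta_u$. Finally, $\pi$ is identified as in Step 3 of Proposition 1. □
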